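# Heavy-Traffic Delay of a Slotted Aloha Network with General Backoff Stages: A Lower Bound of Exponent 4/3 and a Matching Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**—Backoff can bring the throughput of slotted Aloha close to that of ideal scheduling, as Farhadi and Ashtiani observed numerically for $K$-exponential backoff. In this paper, we determine how close backoff can come in delay. We consider a fixed number $n\ge2$ of buffered nodes with Bernoulli arrivals, rates bounded away from zero, and total load $1-\varepsilon$. Ideal scheduling then has mean delay $\Theta(\varepsilon^{-1})$. We prove that the mean delay is $\Omega(\varepsilon^{-4/3})$ for every rule in which a node transmits with a probability determined by its backoff stage, changes stage only when it transmits, and resets after a success. The stages and probabilities are arbitrary, and may depend on the node and on the rates. We then construct rules with mean delay $\varepsilon^{-4/3-o(1)}$. They are non-monotone, are tuned to the rates, and start a packet that finds its buffer empty at a separate stage, an option that the lower bound also covers. For comparison, we show that the best tuning of $K$-exponential backoff with a fixed $K\ge2$ gives $\Theta(\varepsilon^{-2-1/(K-1)})$.

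**Index Terms**—Exponential backoff, heavy traffic, lower bound, queueing delay, random access, slotted Aloha.

## I. Introduction

Nodes that share a collision channel without a scheduler must coordinate through the outcomes of their own transmissions. A backoff mechanism summarizes these outcomes in a stage, and attaches a transmission probability to each stage. Its natural benchmark is an ideal scheduler, which delivers a packet whenever one is present. The two can be compared by the load that they carry and by the delay at which they carry it.

Farhadi and Ashtiani [1] made the first comparison for slotted Aloha with $K$-exponential backoff. They approximated its stability region with coupled quasi-birth-death processes. They also found numerically that the cutoff stage $K=2$ brings the sum saturation throughput near one, and concluded that backoff may perform very near to ideal scheduling. This leaves two questions: what does that throughput cost in delay, and how much of the cost can a better choice of stages remove?

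Rigorous work on backoff has mostly addressed stability. Håstad, Leighton and Rogoff [2] proved that superlinear polynomial backoff stabilizes a finite buffered network at every load below one, whereas binary exponential backoff without a cutoff does not. In the queue-free infinite-population model, all backoff protocols are unstable [3]. For saturated nodes, the capture of the channel by a subset of the nodes was analyzed in [4], [5].

The delay of exponential backoff was studied in [6], [7] under decoupling approximations. For symmetric saturated nodes, two-state protocols have throughput at most $n/(2n-1)$ [8]. Park and van der Schaar [9] showed that saturated nodes with one slot of memory can approach throughput one at the price of a large delay, and that longer memory can produce time division. Their nodes may change state while silent, which the nodes of [1] cannot do. We know of no earlier bound that separates the heavy-traffic delay of all backoff rules from that of ideal scheduling.

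In this paper, we fix $n\ge2$ nodes with Bernoulli arrival rates bounded away from zero, and let the total load $1-\varepsilon$ tend to one. We retain the memoryless transmission attempts of [1] and allow arbitrary stages. Our contributions are the following:

1) We prove that every such rule has mean delay $\Omega(\varepsilon^{-4/3})$. No monotonicity, symmetry or bound on the number of stages is assumed.

2) We construct, for every $n$, rules with mean delay $\varepsilon^{-4/3-o(1)}$. They depend on the rates and use a separate entry stage for a packet that finds its buffer empty. Thus $4/3$ is the optimal exponent when an entry stage is allowed.

3) We show that the optimal exponent of $K$-exponential backoff is $2+1/(K-1)$ for each fixed $K\ge2$. It equals $3$ in the case $K=2$ highlighted in [1].

The value $4/3$ has an informal explanation. Only $O(\varepsilon\tau)$ of $\tau$ slots can be spent on collisions and handovers. The times between them are geometric, so the service of a node has an error of order $\Delta=\sqrt{\tau/\varepsilon}$ or more. The rule learns of this error only when a queue empties. Detecting an emptying whose time is uncertain by $\Delta$ costs about $\sqrt\Delta$ slots, in collisions before it or in idle slots after it. The budget $\sqrt\Delta\lesssim\varepsilon\tau$ then forces $\Delta\gtrsim\varepsilon^{-4/3}$.

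We borrow several ideas. Comparison with a network that sends dummy packets comes from Rao and Ephremides [10]. Letting the longest burst win the channel is familiar from black-burst contention [11]. One step of Lemma 5 is the standard estimate for reflection in an orthant [12], and the Appendix uses the capture effect studied in [2], [4].

Section II defines the network. Section III develops the model used for the lower bound, which is proved in Section IV. Section V gives the construction, and Section VI treats $K$-exponential backoff. Section VII concludes the paper.

## II. Network Scenario

There are $n\ge2$ nodes with infinite buffers on a slotted collision channel. A slot is a *success* if exactly one node transmits, and is *wasted* otherwise. Let $q_i(t)$ be the queue length of node $i$ at the start of slot $t$, and let $Q(t)=\sum_iq_i(t)$.

*1) The arrival process:* In each slot, independently of everything else, node $i$ receives a packet with probability $\lambda_i$. The packet is available from the next slot. We fix $a>0$ and assume
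$$\lambda_i\ge a,\qquad \sum_i\lambda_i=1-\varepsilon .$$
In particular, $1-\lambda_i\ge a$. Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $n$ and $a$, and $\varepsilon$ is sufficiently small in terms of these.

*2) The service process:* A *backoff rule* gives each node $i$ a finite or countable set of stages containing $0$, probabilities $p_i(b)\in(0,1]$, a successor for each stage, and an *entry stage*. A nonempty node at stage $b$ transmits in slot $t$ if $\xi_i(t)\le p_i(b)$, where the $\xi_i(t)$ are independent and uniform on $[0,1]$.

A silent node keeps its stage, and a colliding node moves to the successor of its stage. After a success in slot $t$, the node moves to stage $0$ if $q_i(t+1)>0$, and to its entry stage otherwise. An empty node is always at its entry stage. All these data may depend on $i$ and on the arrival rates.

The protocol of [1] has $p_i(b)=p_ir^{-b}$ with $r\ge1$, successor $\min(b+1,K)$, and entry stage $0$. Polynomial backoff is another example. Protocols that count silent slots, such as those with contention windows, are outside this class.

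*3) The performance metric:* Queue lengths and stages form a Markov chain. In a stationary regime of this chain, let $B=\mathbb E\,Q(0)$. By Little's law the mean delay is $B/(1-\varepsilon)$, so we state our results for $B$. If $B<\infty$, node $i$ succeeds in a slot with probability $\lambda_i$, and a slot is wasted with probability $\varepsilon$.

For upper bounds we use a standard drift criterion (cf. [13]).

**Lemma 1.** *Suppose that the stage sets are finite. Let $\Phi,\Psi\ge0$ be functions of the state, with $\Psi\to\infty$ as $Q\to\infty$. If, for some $T$ and $d$, the expected change of $\Phi$ over $T$ slots is at most $d-\Psi$ from every state, then a stationary regime exists, and $\mathbb E\Psi\le d$ in each one.*

*Proof:* From any state, summation shows that the averages of $\mathbb E\Psi$ over the times $0,T,2T,\dots$ have upper limit at most $d$. Hence the time-averaged laws are tight, and their limit points are stationary. For a given stationary law, apply the same bound to $\min(\Psi,M)$, average over the initial state, and let $M\to\infty$. ∎

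## III. Analytical Model for a Network with an Arbitrary Backoff Rule

Consider a stationary regime with $B<\infty$. Call slot $t$ *regular* if the same node succeeds in slots $t-1$ and $t$, and *irregular* otherwise.

**Lemma 2.** *The probability that some queue is empty, and the probability that a slot is irregular, are both $O(\varepsilon)$.*

*Proof:* Let $\pi_i$ be the transmission probability of node $i$ in slot $0$, with $\pi_i=0$ if it is empty. For $j\ne i$, let $E_{ij}$ be the event that $i$ succeeds in slot $0$, $q_j(0)>0$, and $j$ transmits in slot $1$. A silent node keeps its stage, so
$$\Pr(E_{ij})\le\mathbb E[\pi_i\pi_j]\le\Pr(\text{collision})\le\varepsilon .$$

Let $\rho_i=\Pr(q_i(0)>0,\ q_i(1)=0)$. Independently of this event, with probability at least $a^{n-1}$ no other node receives a packet in slot $0$. If both events occur, slot $1$ is idle or some $E_{ij}$ occurs. Hence $a^{n-1}\rho_i\le n\varepsilon$. Stationarity gives $\rho_i=\lambda_i\Pr(q_i(0)=0)$, which proves the first claim.

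Slot $1$ is irregular only if slot $0$ or $1$ is wasted, some queue is empty at time $0$, or some $E_{ij}$ occurs. ∎

The next lemma follows from a standard Stein-type identity for the geometric law.

**Lemma 3.** *If $S$ is a sum of at most $k$ independent geometric variables on $\{0,1,\dots\}$, with arbitrary parameters, then $\Pr(S=s)\le\sqrt k/s$ for every $s\ge1$.*

*Proof:* Let $\Pr(G=g)=(1-u)u^g$. For bounded $\varphi$, a shift of the summation index gives
$$\mathbb E\big[G(\varphi(G)-\varphi(G-1))\big]=\mathbb E[Z\varphi(G)],\qquad Z=(1-u)G-u .$$
Here $Z$ has mean $0$ and variance $u\le1$. Apply this to each summand, with the others fixed and with $\varphi$ the indicator of $S\ge s$. Adding the results and using the Cauchy–Schwarz inequality,
$$s\Pr(S=s)=\mathbb E\Big[\mathbf 1\{S\ge s\}\sum_jZ_j\Big]\le\sqrt k .\qquad∎$$

We now start a *saturated network* at time $0$, from the same state and with the same arrivals and variables $\xi_i(t)$. Its nodes never regard themselves as empty. Let $\tilde q_i(t)$ be $q_i(0)$ plus the arrivals minus the successes of node $i$ in this network during $[0,t)$. It may be negative.

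Let $\sigma\ge0$ be the first time at which a real queue is empty. The two networks agree in all slots before $\sigma$.

Put $t_0=0$, regard this slot as irregular, and let $t_1<t_2<\cdots$ be the later irregular slots of the saturated network. They are finite, since all transmission probabilities are positive. Fix a node $i$. Let $S_k$ count the regular slots before $t_k$ in which $i$ succeeds and receives no packet, and define $U_k$ by
$$\tilde q_i(t_k)=U_k-S_k .\tag{1}$$

**Lemma 4.** *For all $k,s\ge1$, we have $\Pr(S_k=s\mid U_k)\le\sqrt k/s$.*

*Proof:* Condition on the initial state and on the sets of transmitting nodes in slots $t_0,\dots,t_k$, but not on these times. Regular slots change no stage, so all stage vectors are then determined. The probability of a path depends on the number $g_j$ of regular slots following $t_j$ only through a factor $u_j^{g_j}$, where $u_j$ is determined by the conditioning. Thus the $g_j$ are independent and geometric, with $g_j=0$ after a wasted slot.

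In the saturated network, arrivals are independent of transmissions. Independent thinning preserves the geometric family, so $S_k$ is a sum of at most $k$ independent geometric variables.

Moreover, $U_k-q_i(0)$ is the net change of $\tilde q_i$ in the irregular slots and in the regular slots of the other nodes. It is therefore conditionally independent of $S_k$. Apply Lemma 3. ∎

## IV. Lower Bound for Every Backoff Rule

**Theorem 1.** *For every backoff rule and every stationary regime, $B\ge c\,\varepsilon^{-4/3}$.*

*Proof:* We may assume $B\le\varepsilon^{-4/3}$. Wiener's maximal inequality [14] states that a nonnegative stationary sequence satisfies $\Pr(\sup_tt^{-1}\sum_{s=1}^tX_s>y)\le\mathbb EX_1/y$. For a large constant $M$, each of the following statements fails with probability at most $1/10$.

- (i) $\sigma>0$.
- (ii) For every $t\ge1$, at most $M\varepsilon t$ of the real slots $1,\dots,t$ are irregular.
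- (iii) $Q(0)\le10B$.
- (iv) For every $t$, at most $t+3/\varepsilon$ packets arrive during $[0,t)$.
- (v) For every $i$ and every $d\ge M$, node $i$ receives at least $ad/2$ packets during $[0,d)$. Also, at least $ad/2$ of its first $d$ successes in the saturated network, if it has that many, occur in slots without an arrival at $i$.

Statements (i) and (ii) follow from Lemma 2 and the maximal inequality, (iii) from Markov's inequality, and (v) from Chernoff bounds summed over $d$. For (iv), the number $A$ of arrivals in a slot satisfies
$$\mathbb Ee^{\varepsilon(A-1)}\le\exp\big((1-\varepsilon)(e^\varepsilon-1)-\varepsilon\big)\le1,$$
so the supermartingale maximal inequality bounds the failure probability by $e^{-3}$.

Let $\mathcal G$ be the event that all five hold, so that $\Pr(\mathcal G)\ge1/2$. Put $\beta=a^2/16$ and $\nu=M\varepsilon/\beta$. On $\mathcal G$, for every $i$ and $k\ge1$,
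$$k\le M\varepsilon t_k\ \text{ and }\ \tilde q_i(t_k)\le at_k/4\quad\Longrightarrow\quad S_k\ge\beta t_k\ge k/\nu .\tag{2}$$
Indeed, $t_k\ge1/(M\varepsilon)$ is large. By (v), node $i$ has at least $at_k/4$ successes before $t_k$, and at least $a^2t_k/8$ of them have no arrival. At most $k\le\beta t_k$ of these are irregular.

Let $m=\lfloor\delta\varepsilon^{-2/3}\rfloor$, where $\delta\le1$ is a small constant.

*Step 1: A queue is unlikely to empty by time $t_m$.* Suppose that $\mathcal G$ holds, that $t_{k-1}<\sigma\le t_k$ with $k\le m$, and that $q_i(\sigma)=0$. The real slots $t_1,\dots,t_{k-1},\sigma$ are irregular, so $k\le M\varepsilon t_k$.

Node $i$ succeeded in slot $\sigma-1$. In the saturated network it therefore succeeds throughout $[\sigma,t_k)$, and $\tilde q_i(t_k)\le0$. The other nodes are silent in these slots in both networks. In the real network, node $i$ can send only the packets that arrive during $[\sigma,t_k)$. Hence at least $-\tilde q_i(t_k)$ of these slots are idle. By (ii), (1) and (2),
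$$S_k\ge1/\nu,\qquad 0\le S_k-U_k\le M\varepsilon t_k\le\nu S_k .$$
These inequalities force $U_k>0$. Given $U_k=u$, at most $2\nu u+1$ values of $S_k$ satisfy them, and each is at least $\max(u,1/\nu)$. By Lemma 4, their total probability is at most $3\nu\sqrt k$. Summing over $i$ and $k$, and choosing $\delta$ small,
$$\Pr(\mathcal G,\ \sigma\le t_m)\le3n\nu m^{3/2}\le1/10 .$$

*Step 2: If no queue empties, the queues must be long.* Suppose that $\mathcal G$ holds and $\sigma>t_m$. The networks agree through slot $t_m$, so $m\le M\varepsilon t_m$ and $t_m\ge c\varepsilon^{-5/3}$. At most $m$ slots before $t_m$ are wasted. By (iii) and (iv),
$$0\le\tilde q_1(t_m)\le Q(t_m)\le H:=10B+4/\varepsilon .$$
Since $H\le at_m/4$, relation (2) applies to node $1$. It gives $S_m\ge m/\nu$, while $U_m-H\le S_m\le U_m$. Step 1 and Lemma 4 now yield
$$\frac25\le\Pr(\mathcal G,\ \sigma>t_m)\le\frac{(H+1)\nu}{\sqrt m}.$$
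Thus $10B+4/\varepsilon+1\ge c\varepsilon^{-4/3}$, which proves the theorem. ∎

## V. A Backoff Rule That Attains the Exponent

**Theorem 2.** *Fix $\gamma\in(0,1/100]$. If $\varepsilon$ is sufficiently small in terms of $n$, $a$ and $\gamma$, there is a backoff rule with $O(1/\gamma)$ stages per node, depending on the rates and using nonzero entry stages, which has a stationary regime and satisfies $B\le\varepsilon^{-4/3-30\gamma}$ in every stationary regime.*

In this section, constants may also depend on $\gamma$.

### A. The rule

Define $\theta$ by $\theta^{1-10\gamma}=\varepsilon$, and put
$$L=\theta^{-\gamma},\quad x=\theta^{2/3},\quad \Delta=\theta^{-4/3},\quad \tau=\theta^{-5/3},\quad D=L^4\Delta,\quad \eta=L^7\theta^{1/3}.$$
Then $\varepsilon=L^{10}\theta$ and $x\theta\tau=1$. Let $k=\lceil20/\gamma\rceil$ and $\ell=3k+3$.

Node $n$ is the *hub*, and the other nodes are *clients*. Put $\alpha_j=(1-\eta)\lambda_j$ for each client, and $\alpha_n=1-\sum_{j<n}\alpha_j\ge a$. Starting from stage $0$, the transmission probabilities are
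$$\text{client }j:\quad \underbrace{1,\dots,1}_{\ell},\ \alpha_j\theta,\ 1,\ 1;$$
$$\text{hub}:\quad 1,\ 1,\ \alpha_n\theta,\ \underbrace{1,\dots,1}_{\ell-2},\ 1-x,\ 1,\ x .$$
A collision moves a node one place to the right. The stage with probability $\alpha_i\theta$ is the *waiting* stage. A client that collides at its last stage returns to its waiting stage. The last stage of the hub, its *watch* stage, is its own successor. The entry stage of the hub is its waiting stage.

Each client has $k$ further *sleep* stages, all with probability $1/D$. The first is its entry stage, and collisions lead through them in order to the waiting stage. A *sleep* begins when the client empties. It ends when the client succeeds or reaches its waiting stage.

Waiting, watch and sleep stages are *slow*, and a transmission from a slow stage is a *firing*. The hub *pauses* if it stays silent at the stage with probability $1-x$. A *survey* begins with a slot in which the hub pauses or is at its watch stage, and ends with the hub's next success. The maximal intervals outside surveys are *gaps*.

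In gaps, the nodes share the channel and the clients are slightly underserved. In a typical survey, one client is emptied and the hub quickly takes the channel back. That client then sleeps until its queue is safely away from zero.

To make this precise, call a slot *settled* if, at its start, the hub is not at its watch stage and all nodes are at slow stages, except possibly one at stage $0$. That node is the *holder*. Settled slots lie in gaps. In a gap, every node at a non-slow stage transmits. Hence a gap slot is settled if it follows a success, or if it follows $\ell+1$ gap slots without a firing.

Call $(i,t)$ a *spark* if $\xi_i(t)\le\theta$. Every firing from a waiting or sleep stage is a spark. Call slot $t$ an *accident* if $t\le2\ell$, or if two sparks occur within distance $2\ell$ of $t$. A firing in a gap slot that is not an accident takes place in a settled slot. The lists above give its outcome:

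- (O1) If there is no holder, the firing node succeeds at once.
- (O2) If the hub is the holder and a waiting client fires, that client succeeds after two collisions.
- (O3) If a client is the holder and the hub fires, the hub succeeds after $\ell$ collisions, unless it pauses. If it pauses, the client succeeds and a survey begins.
- (O4) In all other cases, the holder succeeds again after at most three collisions.

### B. Typical behavior in a window

Start from any state. Put $T=\lceil\theta^{-7/3}\rceil$ and $N=\lfloor L^2\tau\rfloor$. All intervals below lie in the window $[0,T)$.

Consider a sequence of trials, each decided before the next begins, in which an event has conditional probability $u$. By Bernstein's inequality and a union bound, the following holds among the first $T$ trials, except with probability $O(T^2e^{-cL})$:

> (P) Any $m$ consecutive trials contain $um\pm L(1+\sqrt{um})$ events, and contain at least one event if $m\ge L/u$.

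The corresponding one-sided statements hold if the conditional probability is at most $u$, or at least $u$. We apply (P) to a bounded number of sequences, named where they are used. With probability at least $1-\theta^{10}$, all these applications and the following facts hold together. We assume this in Lemmas 5–7.

**(F1)** In an interval $I$, node $i$ receives $\lambda_i|I|+O(\Delta)$ packets, and there are $O(\theta|I|+L^2)$ sparks. Each node receives a packet in every $\lceil L/a\rceil$ slots. The window contains $O(\theta^{-1/3})$ accidents. For the last claim, apply (P) to each residue class modulo $4\ell+1$.

**(F2)** A sleep lasts $O(LD)$ slots, since it contains at most $k$ firings. Among any $\lceil3L\rceil$ consecutive sleeps of a client, one lasts at least $D/2$ slots, since the first firing takes that long with probability at least $1/3$.

**(F3)** An interval with at most $N$ gap slots meets $O(L^2)$ surveys, and the window meets $O(\theta^{-2/3})$. Indeed, a firing of the hub from its waiting stage leads to a survey only if the hub pauses or its $(\ell+1)$-th attempt collides. The latter requires a client to fire in one of three given slots. So the probability is at most $x+3n\theta\le2x$.

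**(F4)** A survey has $O(L/x)$ idle slots, because the hub succeeds with probability at least $x/2$ when it is at one of its last three stages and all clients are at slow stages. Also, an interval with $F$ firings has $O(F+1)$ collisions. To see this, note that after time $\ell$ only the last successful node can be in its initial block of ones. Every transmission from another stage is among the at most $\ell+1$ that start with a firing, apart from $O(1)$ due to the initial state.

**(F5)** No $\ell$ consecutive slots contain more than $k$ firings. No client fires $k$ times from sleep stages within $D/L$ slots. Among any $k$ consecutive complete gaps that follow surveys, one has length at least $\tau/L$. Each claim fails with probability $O(TL^{-k})$ by a union bound. For the last claim, a gap is shorter than $\tau/L$ with conditional probability at most $2x\theta\tau/L=2/L$.

**(F6)** A client that succeeds during a survey transmits in every slot until it empties. Indeed, by (F5), the other nodes transmit in at most $3k+2<\ell$ of the $\ell$ slots following each of its successes, as long as it remains nonempty.

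### C. The queues of the clients

**Lemma 5.** *Let $I=[s,t)$ lie in a gap, with $|I|\le N$, and let $j$ be a client. Then*
$$q_j(t)-q_j(s)=\eta\lambda_j|I|+O(LD).\tag{3}$$
*If no client sleeps during $I$, the error is $O(L^2\Delta)$. In any case, $j$ empties $O(L^2)$ times in $I$, and there are $\alpha_j|I|+O(LD)$ settled slots in which $j$ is the holder and the hub is nonempty.*

*Proof:* Among the settled slots of $I$, let $h_j$ have holder $j$, and let $h_0$ have no client as holder. Let $w_j$ of the latter have $j$ asleep.

The numbers of times that $j$ becomes the holder and ceases to be the holder differ by at most one. By (O1)–(O4), the former changes correspond to firings of $j$ in the $h_0-w_j$ slots in which it waits and no client is the holder. The latter correspond to firings of the hub in the $h_j$ slots.

The exceptions to these correspondences come from accidents, firings from sleep stages, emptyings of clients, and the two ends of $I$. There are $O(\theta^{-1/3})$ exceptions. Indeed, (P) gives $O(N/D+L^2)$ firings from sleep stages, and one of them separates any two emptyings of a client.

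The hub fires between any two of its own emptyings. So, by (F1), only $O(\Delta)$ slots of $I$ are unsettled, contain a firing, or have the hub empty. Applying (P) to the two kinds of firings and dividing by $\theta$, we obtain
$$\alpha_nh_j=\alpha_j(h_0-w_j)+O(L^2\Delta),\qquad |I|=h_0+\sum_{j<n}h_j+O(\Delta).$$
Put $y_j=\alpha_jw_j/\alpha_n$ and $y=\sum_{j<n}y_j$. Eliminating $h_0$ gives
$$h_j=\alpha_j(|I|+y)-y_j+O(L^2\Delta).\tag{4}$$
Client $j$ has $h_j+O(\Delta)$ successes, so
$$q_j(t)-q_j(s)=\eta\lambda_j|I|+y_j-\alpha_jy+O(L^2\Delta).\tag{5}$$
This proves the claim for intervals without sleep.

If $j$ sleeps during $I$, let $t'$ be the last slot of $I$ in which it does. By (F2), $q_j(t')-q_j(s)\le CLD$. Applying (5) to $[s,t')$ gives $y_j\le\alpha_jy+CLD$ for the quantities belonging to $I$. Summing over the clients gives $\alpha_ny\le CLD$. Now (5) yields (3), and (4) yields the count of holder slots.

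Finally, apply (4) to a sleep of $j$ that lies in $I$ and lasts at least $D/2$ slots. There $h_j=0$, so this sleep contributes at least $cD$ to $y_j$. Hence there are $O(L)$ such sleeps, and $O(L^2)$ sleeps in all by (F2). ∎

Let $Y(t)=\sum_{j<n}q_j(t)$, and let $R=C_0L^9\Delta$ with $C_0$ a sufficiently large constant.

**Lemma 6.** *Every gap has fewer than $N$ slots in the window. If $[s,t)$ has at most $N$ gap slots and has $X$ survey slots, then*
$$Y(t)\le Y(s)-aX/2+R.\tag{6}$$
*Moreover, for all $t\le T$,*
$$Y(t)\le(Y(0)-\varepsilon t)^++O(R).\tag{7}$$

*Proof:* By (F3), the interval consists of $O(L^2)$ pieces of gaps and surveys. By (3), the absolute changes of a client queue over the gap pieces add up to $O(\eta N+L^3D)=O(L^9\Delta)$. In the survey pieces, the clients receive at most $(1-a)X+O(L^2\Delta)$ packets. By (F1), (F4) and (P) for the watch stage, all but $O(xX+\Delta)$ survey slots are successes of clients. This proves (6).

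Call an interval with exactly $N$ gap slots a *round*. By Lemma 5, a round has at least $aN/2$ settled slots in which a given client $j$ is the holder and the hub is nonempty. By (P), the hub fires in at least $cL^2/x$ of them. Each such firing leads, with conditional probability at least $x/2$, to a pause in which $j$ succeeds. By (P), this happens for some firing other than the last one in the round. By (F6), $j$ is then emptied in a survey within the round. In particular, no gap contains a round.

Consider a round starting at $s$. Its initially largest client empties, so $X\ge Y(s)/n-R$. If $Y(s)\ge n(1+8/a)R$, then $X\ge8R/a$. By (6), $Y$ then decreases over the round by at least
$$aX/4+R\ge\varepsilon(X+N),$$
which is $\varepsilon$ times its length. Otherwise $Y=O(R)$ throughout the round.

On an incomplete round, (6) and $\varepsilon N\le R$ give $Y(t)\le Y(s)-\varepsilon(t-s)+2R$. Induction over consecutive rounds proves (7). ∎

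### D. The wasted slots

**Lemma 7.** *There is a number $\kappa=O(x)$, $\kappa>0$, with the following property. If the hub is nonempty throughout $J=[s,T)$, then the number of wasted slots in $J$ is at most*
$$\kappa\,(Y(s)-Y(T))+O(L^7\Delta).$$

*Proof:* We first show that clients rarely empty in gaps.

Call a survey *spoiled* if some client fires after the first emptying of a client in it and before it is over. Just after that emptying, all clients are at slow stages, and the hub transmits with probability at least $x$ per slot. So a survey is spoiled with conditional probability at most $n\theta/x=n\theta^{1/3}$. By (F3) and (P), there are $O(\theta^{-1/3})$ spoiled surveys.

Call a gap $G$ *protected* if the $k$ preceding gaps lie in $J$ and follow surveys, and no accident or spoiled survey occurs from the start of the first of them to the end of $G$. Only $O(\theta^{-1/3})$ gaps meeting $J$ are unprotected. We claim that no client empties in a protected gap.

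By (F5), one of the $k$ preceding gaps has length at least $\tau/L$. By (3), every client ends that gap with at least
$$a\eta\tau/L-O(LD)\ge cL^6\Delta$$
packets. Call a client with such a queue *high*. The constant $c$ will decrease at most $k$ times. At these times a high client is not asleep, by (F2).

We show by induction that each subsequent survey, up to $G$, begins with at most one client that is not high, and that no client empties in the gap after it.

By (O3) and (F6), the survey empties one client $j$. Since it is not spoiled, it serves no other client. If $j$ was high, the survey lasts at least $cL^6\Delta$ slots, and arrivals make every other client high. If $j$ was not high, all other clients were high already. By (3), they remain high throughout the next gap.

It remains to consider $j$, which starts this gap asleep and has not yet fired. Until some client empties, every settled slot of the gap has a holder, by (O2)–(O4). Hence the firings of $j$ from sleep stages all collide, and it wakes only after $k$ of them. By (F5) and (F1), it then has at least $aD/(2L)=aL^3\Delta/2$ packets. From that time until a first emptying, no client sleeps. By Lemma 5, the queue of $j$ falls by only $O(L^2\Delta)$, so it does not empty. This completes the induction.

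By Lemma 5, clients therefore empty $O(L^2\theta^{-1/3})$ times in the gaps of $J$. By (O1)–(O4), each maximal run of idle gap slots in $J$, except possibly the first, can be charged to its own accident or to one of these emptyings. Such a run lasts $O(L/\theta)$ slots by (P), since the hub is nonempty and waiting. So $J$ has $O(L^3\Delta)$ idle gap slots.

By (F3) and (F4), $J$ has $O(L\Delta)$ idle survey slots. If it has $X$ survey slots, it has $O(\Delta+xX)$ firings, and hence $O(\Delta+xX)$ collisions. Finally, cut $J$ into at most $T/N+1$ intervals to which (6) applies. This gives
$$xX\le\frac{2x}{a}\big(Y(s)-Y(T)+(T/N+1)R\big)=\frac{2x}{a}\big(Y(s)-Y(T)\big)+O(L^7\Delta).$$
Adding the three contributions proves the lemma. ∎

*Proof of Theorem 2:* Let $V=Q+\kappa Y$ and $H=\varepsilon T$, so that $H=(1+o(1))L^{10}\Delta$. Let $s\le T$ be the least time such that the hub is nonempty throughout $[s,T)$. By Lemma 7 and (F1),
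$$V(T)\le V(s)-\varepsilon(T-s)+O(L^7\Delta).$$
If $s>0$, then $q_n(s)\le1$, and (7) gives $V(s)\le(V(0)-\varepsilon s)^++O(R)$. Since $R=o(H)$, in both cases
$$V(T)\le(V(0)-H)^++H/2 .$$
This holds with probability at least $1-\theta^{10}$ from every state, and $V(T)\le V(0)+2nT$ always holds. Therefore
$$\mathbb E\,V(T)^2\le V(0)^2-\tfrac12HV(0)+H^2 .$$
By Lemma 1, a stationary regime exists, and each one satisfies
$$B\le2H\le3\,\varepsilon^{-(4/3+10\gamma)/(1-10\gamma)}\le\varepsilon^{-4/3-30\gamma}.\qquad∎$$

## VI. Comparison with $K$-Exponential Backoff

**Theorem 3.** *Consider the protocol of [1], with $\varepsilon$ sufficiently small. If $K\le1$, no choice of $p_1,\dots,p_n,r$ gives a stationary regime with finite $B$. For each fixed $K\ge2$, the infimum of $B$ over these choices is $\Theta(\varepsilon^{-2-1/(K-1)})$, with constants depending on $n$, $a$ and $K$.*

*Proof:* The upper bound is proved in the Appendix. For the lower bound, we may assume $K\ge1$, since $K=0$ is the same as $r=1$. Let $B<\infty$. Then $p_i\ge\lambda_i\ge a$. We use the notation $\pi_i$ of Lemma 2.

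Let $E$ be the event that all nodes are nonempty and node $1$ alone is at stage $0$. Node $1$ succeeded in the previous slot with probability $\lambda_1$. Two nonempty nodes are at stage $0$ with probability at most $\varepsilon/a^2$, since they then collide with probability at least $a^2$. With Lemma 2, this gives $\Pr(E)\ge a/2$.

Let $Z$ be the set of states in which all stages are positive. Such a state follows a wasted slot, so $\Pr(Z)\le\varepsilon$. From $Z$, the chain leaves with probability at most $n/r$. From $E$, it enters $Z$ if nodes $1$ and $2$ both transmit. Balancing the flows gives
$$a\,\mathbb E[\pi_2\mathbf 1_E]\le n\varepsilon/r .$$
With $u=4n\varepsilon/(a^2r)$, Markov's inequality yields $\Pr(0<\pi_2\le u)\ge a/4$. In particular $ar^{-K}\le u$, that is,
$$r^{K-1}\ge a^3/(4n\varepsilon).\tag{8}$$
This excludes $K=1$.

The probability that node $2$ succeeds in a slot with $\pi_2\le u$ is at most $\frac{u}{1-u}\Pr(\text{idle})\le2u\varepsilon$. The transmission probability of a nonempty node cannot increase before its next success. Hence, with probability at least $a/8$, node $2$ has no success in the next $t=\lfloor a/(16u\varepsilon)\rfloor$ slots. With probability at least $1-a/16$, it receives at least $at/2$ packets in them. Thus $B\ge a^2t/32\ge cr/\varepsilon^2$, and (8) completes the proof. ∎

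Ideal scheduling is a single queue with one service per slot, and has $B=\Theta(1/\varepsilon)$. Table I collects the results.

**Table I.** Least mean delay for fixed $n\ge2$ and Bernoulli rates $\lambda_i\ge a$, as $\varepsilon\to0$.

| Access mechanism | Least mean delay |
|---|---|
| $K$-exponential backoff, $K\le1$ | infinite |
| $K$-exponential backoff, fixed $K\ge2$ | $\Theta(\varepsilon^{-2-1/(K-1)})$ |
| All backoff rules of Section II (entry stage allowed) | $\varepsilon^{-4/3+o(1)}$ |
| Ideal scheduling | $\Theta(\varepsilon^{-1})$ |

## VII. Conclusion

We studied how near a buffered slotted Aloha network can come to ideal scheduling, for a fixed number of nodes with Bernoulli rates bounded away from zero. The cutoff stage $K=2$ carries loads arbitrarily close to one, in line with the observation in [1], but its optimal delay exponent is $3$. Redesigning the stages brings the exponent arbitrarily close to $4/3$, and no backoff rule of Section II goes below it.

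Our construction is asymptotic, with large constants, and it treats the nodes asymmetrically. We have not determined whether $4/3$ can be attained by a symmetric rule, or by a rule in which every packet starts at stage $0$. The lower bound applies to both classes.

## Appendix: Proof of the Upper Bound in Theorem 3

Take $p_i=1$, $r^{K-1}=M/\varepsilon$ and $T=\lceil r^{2K-1}\rceil$, where $M\ge1$ will be chosen. Constants may depend on $K$ but not on $M$. Suppose that $Q(0)\ge nT$. Then some node, say node $1$, is nonempty throughout $[0,T)$, and we may treat it as saturated.

**Lemma 8.** *If node $1$ is saturated, then from every state, with probability at least $c$, the next $T$ slots contain at most $Cr^K$ wasted slots.*

*Proof:* After a wasted slot, every node that was nonempty is at a positive stage. With probability at least $(a/2)^{n-1}r^{-K}$, no other node receives a packet in that slot and node $1$ succeeds in the next. So, with probability at least $1/2$, node $1$ succeeds after at most $Cr^K$ wasted slots. With probability at least $a^{n-1}$, every other node receives a packet in the slot of this success.

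Node $1$ now succeeds until a collision occurs. It is then at stage $1$, and all other nodes are at positive stages. Say that it *wins* if the next non-idle slot is its own success. This has probability at least $2^{1-n}/n$. If all other nodes are at stage $K$, the probability is at least $1-nr^{1-K}$.

While some other node is below stage $K$, the next collision involves such a node with probability at least $1/n$. Hence, with probability at least $c$, node $1$ wins at most $nK$ times in a row and thereby brings all other nodes to stage $K$. With probability at least $c$, it then wins a further $m=\lceil4nr^{K-1}\rceil$ times in a row.

Given the sequence of outcomes, the durations between them are independent and geometric. Each win wastes at most $r$ slots in expectation. Each of the last $m$ waits for a collision has mean at least $r^K/n$. By Markov's and Chebyshev's inequalities, with conditional probability at least $1/2$, the wins waste at most $4(m+nK)r$ slots and the waits cover at least $T$ slots. ∎

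Let $W$ be the number of wasted slots in $[0,T)$. Restarting Lemma 8 whenever its bound is exceeded shows that $W/r^K$ has a geometric tail. Hence $\mathbb EW\le Cr^K$ and $\mathbb EW^2\le Cr^{2K}$.

Since $\varepsilon T\ge Mr^K$, a large constant $M$ gives
$$\mathbb E[Q(T)-Q(0)]\le-\varepsilon T/2,\qquad \mathbb E[(Q(T)-Q(0))^2]\le C\varepsilon^2T^2 .$$
Let $\Phi=((Q-2nT)^+)^2$. When $Q(0)\ge nT$, its expected change over $T$ slots is therefore at most
$$-\varepsilon T\,(Q(0)-2nT)^++C\varepsilon^2T^2 .$$
The same bound holds when $Q(0)<nT$, since $\Phi$ then vanishes at both times. By Lemma 1, a stationary regime exists, and
$$B\le2nT+C\varepsilon T=O(\varepsilon^{-2-1/(K-1)}).\qquad∎$$
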